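\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\title[Upper Bounds Below $2q$ for Singleton-Optimal LRCs]{Upper Bounds Below $2q$ on the Distance of Singleton-Optimal Locally Repairable Codes of Locality at Least Four over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{open}{Open Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}

\begin{document}

\begin{abstract}
A $q$-ary linear Singleton-optimal locally repairable code whose dimension exceeds its locality has minimum distance at most $2q$. If its relative distance is $\lambda$, its length is therefore at most $2q/\lambda$, and Liu, Wu, Xing and Yuan asked whether this length can be reached. The bound comes from the classical bound $n\le 2q+k$ for almost MDS codes.

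We lower the coefficient $2$ in both bounds. Let $q$ be a sufficiently large power of a prime $p$ and put $c_p=\frac1{72}(1-\frac1p)^3\ge\frac1{576}$. We prove that every $q$-ary linear almost MDS code of dimension at least $5$ has distance less than $(2-c_p)q$. Consequently, so does every linear Singleton-optimal code of locality $r\ge4$ and dimension greater than $r$. If $p\ne3$, dimension $4$ and locality $3$ suffice. For these localities the question has a negative answer, even asymptotically. No assumption is made on the recovery sets or on divisibility of the length. The proof shows that the weight distribution of a nearly extremal code is incompatible with polynomial interpolation on the associated hyperplane arrangement.
\end{abstract}

\maketitle

\section{Introduction}
A code has locality $r$ if each symbol of a codeword is determined by at most $r$ other symbols. In distributed storage this keeps the repair of one failed node cheap, while a large minimum distance protects against many simultaneous failures. All codes in this paper are linear. We write $[n,k,d;r]$ for a locally repairable code of length $n$, dimension $k$, minimum distance $d$ and locality $r$. Gopalan et al.\ \cite{GHSY12} proved that
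\begin{equation}\label{eq:singleton}
d\le n-k-\left\lceil\frac kr\right\rceil+2,
\end{equation}
and a code for which equality holds is called Singleton-optimal. For $k\le r$ such a code is an MDS code, so the case of interest is $k>r$.

How long can a Singleton-optimal code over $\F_q$ be? For MDS codes this is the subject of the MDS conjecture, a proof of which was recently announced in \cite{CHWZ}. With locality, the answer depends strongly on the distance. Codes of bounded distance can have super-linear length \cite{GXY19}, whereas codes whose distance is proportional to the length have length $O(q)$. This paper concerns the second regime.

\subsection{Known results}
The construction of Tamo and Barg \cite{TB14} gives Singleton-optimal codes of large distance and length up to $q$. Li, Ma and Xing \cite{LMX19} used elliptic curves to reach length $q+2\sqrt q+O(1)$ for suitable $q$ and $r$, with $k\equiv1\pmod r$. In the other direction, the following bound is known.

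\begin{prop}[see \cite{HXSCFY,LWXY}]\label{prop:known1}
A $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $k>r$ has $d\le2q$, and it has $d\le q$ if $k\not\equiv1\pmod r$. In particular, $d=\lambda n$ implies $n\le2q/\lambda$.
\end{prop}

Liu, Wu, Xing and Yuan asked whether the length $2q/\lambda$ can be reached \cite[Open Problem 1]{LWXY}. They also asked for the maximum length when $k$ is constant and $k\equiv1\pmod r$ \cite[Open Problem 2]{LWXY}. In that case Proposition \ref{prop:known1} gives $n\le 2q+O(1)$.

The bound $d\le2q$ is inherited from almost MDS codes, that is, codes with parameters $[n,k,n-k]$. An almost MDS code whose dual is also almost MDS is called near-MDS. The study of these codes goes back to de Boer \cite{dB96} and to Dodunekov and Landjev \cite{DL95}.

\begin{prop}[see \cite{dB96} and {\cite[Proposition 1.3]{AZ}}]\label{prop:known2}
If $q>3$ and $k\ge3$, then a $q$-ary $[n,k,n-k]$-linear code has $n\le2q+k-2$.
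\end{prop}

A recent account of such bounds is given in \cite{AZ}, and the special case of algebraic geometry codes is studied in \cite{DH}. We know of no published result that lowers the coefficient of $q$ in Proposition \ref{prop:known2} for general codes of a fixed dimension. For $k=3$ the problem is the classical one of bounding sets of points in $\mathrm{PG}(2,q)$ with no four collinear \cite{BH05}.

\subsection{Our results and comparison}
Throughout the paper $p$ is the characteristic of $\F_q$, and
\[
c_p=\frac1{72}\left(1-\frac1p\right)^3.
\]

\begin{theorem}\label{thm:amds}
There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$, and let $\mC$ be a $q$-ary $[n,k,d]$-linear code with $d\ge n-k$. If $k\ge5$, or if $k=4$ and $p\ne3$, then
\[
d<(2-c_p)q.
\]
\end{theorem}

Applying this to a near-MDS code and to its dual gives $n<(2-c_p)q+\min\{k,n-k\}$ whenever $q\ge q_0$ and $\min\{k,n-k\}\ge5$. For locally repairable codes we obtain the following.

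\begin{theorem}\label{thm:lrc}
Let $q\ge q_0$, and let $\mC$ be a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $k>r$. If $r\ge4$, or if $r=3$ and $p\ne3$, then $d<(2-c_p)q$. Under the same assumptions,
\begin{itemize}
\item[{\rm(i)}] if $d\ge\lambda n$ with $\lambda>0$, then $n<(2-c_p)q/\lambda$;
\item[{\rm(ii)}] if $k$ is constant, then $n\le(2-c_p)q+O(1)$.
\end{itemize}
\end{theorem}

Part (i) answers the question about $2q/\lambda$ in \cite[Open Problem 1]{LWXY} negatively for these localities, and shows that this length cannot even be approached. Part (ii) lowers the leading term of the upper bound in the setting of \cite[Open Problem 2]{LWXY}. We do not assume that $(r+1)\mid n$ or that the recovery sets are disjoint, and we do not use the MDS conjecture. The theorem is new when $k\equiv1\pmod r$, and Table I compares the bounds in that case.

\begin{center}
{\small
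Table I\\ Upper bounds on $d$ for $k>r$, $k\equiv1\pmod r$ and $q\ge q_0$\\ \smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline\hline
Characteristic & Locality & \cite{HXSCFY,LWXY} & Theorem \ref{thm:lrc}\\ \hline
$p=2$ & $r\ge3$ & $2q$ & $(2-\frac1{576})q$\\ \hline
$p=3$ & $r\ge4$ & $2q$ & $(2-\frac1{243})q$\\ \hline
$p\ge5$ & $r\ge3$ & $2q$ & $(2-\frac1{141})q$\\ \hline
$p\to\infty$ & $r\ge3$ & $2q$ & $(2-\frac1{72}+o(1))q$\\ \hline\hline
\end{tabular}}
\end{center}
\medskip

Here is the idea of the proof. An almost MDS code of dimension $4$ and distance close to $2q$ gives about $2q$ planes in $\F_q^3$, and counting shows that nearly every point lies on exactly one or exactly four of them. Let $X(z)$ be the number of planes through $z$. The function $X-1$ is orthogonal to all polynomials of degree less than $2(q-1)$. Apart from a small exceptional set, it equals $3$ at the quadruple points and $0$ elsewhere. We show that one quadruple point can be separated from all the others by a polynomial whose degree is at most about $7q/4$. The remaining degree is enough to annihilate the exceptional set, and orthogonality then forces $3=0$ in $\F_q$. In characteristic three we pass to dimension $5$, where the equation $3=0$ produces a different low-degree function, and we prove that this function cannot exist.

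The separating polynomial is a root of a Hasse derivative. This is an elementary use of the Frobenius trace, which in positive characteristic can replace the Nadel vanishing theorem; see Schwede \cite{Sch14}. The argument in characteristic three uses logarithmic forms of arrangements, as in \cite{DK93}, and an inequality of Nie and Wang \cite{NW15}.

Our results do not determine the maximum length, and we do not expect $c_p$ to be optimal. They also leave out locality $2$, and locality $3$ in characteristic three.

\begin{open}
Is there a constant $c>0$ such that $d\le(2-c)q$ holds over all large finite fields for Singleton-optimal codes with $k>r$ and $r\in\{2,3\}$? Is $d\le(1+o(1))q$ whenever $k>r\ge2$?
\end{open}

\subsection{Organization of the paper}
Section \ref{sec:2} reduces both theorems to a statement about hyperplane arrangements. Section \ref{sec:3} proves that statement for $p\ne3$. Section \ref{sec:4} treats $p=3$ and completes the proofs.

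\section{Preliminaries}\label{sec:2}
From now on all constants implied by $O(\cdot)$ are absolute. Polynomials and affine subspaces are defined over $\F_q$. We say that a polynomial vanishes \emph{identically} on an affine subspace if its restriction is the zero polynomial.

\subsection{Almost MDS codes and hyperplane arrangements}

\begin{defn}
Let $N\ge m\ge2$. An \emph{$(N,m)$-arrangement} is a family of linear forms $L_0,L_1,\dots,L_N$ on $\F_q^{m+1}$ such that
\begin{itemize}
\item[(A1)] any $m$ of the forms are linearly independent;
\item[(A2)] at most $m+1$ of the forms vanish at any nonzero vector.
\end{itemize}
\end{defn}

\begin{lemma}\label{lem:arr}
Suppose that there is a $q$-ary $[n,k,d]$-linear code with $d\ge n-k$ and $d>q+1$. Then an $(N,m)$-arrangement exists whenever $2\le m\le k-1$ and $m\le N\le d$.
\end{lemma}

\begin{proof}
Shortening gives a code of length $n'=n-k+m+1$, dimension $m+1$ and distance at least $d$. We have $n'\le d+m+1$ by hypothesis, and $n'\ge d+m$ by the Singleton bound. Regard the columns of a generator matrix as linear forms on $\F_q^{m+1}$. At most $n'-d\le m+1$ of them vanish at a nonzero vector, so (A2) holds.

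Suppose that $m$ of the forms are dependent. Then they vanish on a common two-dimensional subspace. Each of the other $n'-m$ forms vanishes on one of the $q+1$ one-dimensional subspaces inside it, and by (A2) no two vanish on the same one. This gives $d\le n'-m\le q+1$, a contradiction. Hence (A1) holds, and we keep any $N+1$ of the forms.
\end{proof}

Given an $(N,m)$-arrangement, we identify the affine space $\{L_0=1\}$ with $\F_q^m$. For $1\le i\le N$, let $\ell_i$ be the restriction of $L_i$ to this space and let $H_i$ be the hyperplane $\ell_i=0$. Put
\[
X(z)=|\{i:\ z\in H_i\}|,\qquad Z_j=\{z\in\F_q^m:\ X(z)=j\}.
\]
By (A2) we have $0\le X\le m+1$. By (A1), any $j<m$ of the hyperplanes meet in an affine subspace of dimension $m-j$, and any $m$ of them meet in at most one point.

\begin{lemma}\label{lem:moments}
Let $m\in\{3,4\}$ and $N=\lceil\mu q\rceil$ with $1\le\mu\le2$. Every $(N,m)$-arrangement satisfies
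\[
\sum_{z\in\F_q^m}\binom{X(z)}j=\frac{\mu^j}{j!}\,q^m+O(q^{m-1})\qquad(0\le j\le m).
\]
\end{lemma}

\begin{proof}
For $j<m$ the sum equals $\binom Njq^{m-j}$. For $j=m$ it counts the sets of $m$ hyperplanes that meet. Such a set fails to meet only when the common projective zero of its forms is a zero of $L_0$. Any $m-1$ of $L_1,\dots,L_N$ have a unique projective zero in common with $L_0$, and at most one further form vanishes there. So only $O(N^{m-1})$ of the $\binom Nm$ sets fail to meet.
\end{proof}

\subsection{Locally repairable codes}
A linear code has locality $r$ if and only if every coordinate lies in the support of a dual codeword of weight at most $r+1$ (see \cite{GXY19}). The next lemma is the shortening argument of \cite{HXSCFY,LWXY}. We include the proof because we need the dimension of the resulting code.

\begin{lemma}\label{lem:lrc}
If there is a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $k>r$, then there is a $q$-ary $[d+r+1,r+1,\ge d]$-linear code.
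\end{lemma}

\begin{proof}
Put $t=\lceil k/r\rceil-2\ge0$. Then $n=d+k+t$ and $k\ge(t+1)r+1$, so
\[
t(r+1)\le k+t-r-1<n.
\]
We can therefore choose $t$ dual codewords of weight at most $r+1$ so that the support of each contains a coordinate outside the supports of its predecessors. These codewords are linearly independent. Let $J$ be a set of exactly $k+t-r-1$ coordinates containing their supports.

The projection of the code to $J$ has dimension at most $|J|-t=k-r-1$. Hence the codewords that vanish on $J$ form a space of dimension at least $r+1$. Take a subspace of dimension $r+1$ and delete the coordinates in $J$. The resulting code has length $n-|J|=d+r+1$.
\end{proof}

\begin{rmk}
Conversely, let $r\ge2$ and $d>q+1$. Then every $[d+r+1,r+1,d]$-linear code is Singleton-optimal with locality $r$. Indeed, any $r$ columns of a generator matrix are independent, by the proof of Lemma \ref{lem:arr}. Any $r-1$ columns lie in exactly $q+1$ hyperplanes, and one of these contains two of the other $d+2$ columns. So every coordinate lies in the support of a dual codeword of weight $r+1$. Theorems \ref{thm:amds} and \ref{thm:lrc} are therefore equivalent for large $q$.
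\end{rmk}

\section{Upper bounds in characteristic different from three}\label{sec:3}
In this section $m=3$. Thus $H_1,\dots,H_N$ are planes in $\F_q^3$, any two meet in a line, and no three contain a common line. Put
\[
\alpha_p=\frac34+\frac1{4p}.
\]

\subsection{Separating the quadruple points}
The product of the $N-4$ polynomials $\ell_i$ that are nonzero at a point $z_0\in Z_4$ vanishes on the rest of $Z_4$. We need a polynomial with the same property whose degree is smaller by a constant factor. The following lemma allows us to take, in effect, a fractional power of this product.

\begin{lemma}\label{lem:root}
Let $Q$ be a power of $p$ and let $G\in\F_q[x_1,x_2,x_3]$. There is a polynomial $f\in\F_q[x_1,x_2,x_3]$ with
\[
\deg f\le\frac{\deg G-3(Q-1)}Q
\]
such that, for every $z\in\F_q^3$, the coefficient of $(y_1y_2y_3)^{Q-1}$ in $G(z+y)$ equals $f(z)^Q$.
\end{lemma}

\begin{proof}
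Consider first one variable. For $v\ge0$ and $0\le w<Q$ we have
\[
(z+y)^{Qv+w}=(z^Q+y^Q)^v(z+y)^w.
\]
The coefficient of $y^{Q-1}$ is $z^{Qv}$ if $w=Q-1$, and is $0$ otherwise. Now let $g_v$ be the coefficient of $\prod_{i=1}^3x_i^{Qv_i+Q-1}$ in $G$. The coefficient in the statement is then $\sum_vg_vz_1^{Qv_1}z_2^{Qv_2}z_3^{Qv_3}$. Every element of $\F_q$ has a unique $Q$-th root, so we may take $f=\sum_vg_v^{1/Q}x_1^{v_1}x_2^{v_2}x_3^{v_3}$.
\end{proof}

\begin{prop}\label{prop:sep}
For every $(N,3)$-arrangement and every $z_0\in Z_4$, there is a polynomial $f$ of degree at most $\alpha_pN$ with $f(z_0)\ne0$ and $f(z)=0$ for all $z\in Z_4\setminus\{z_0\}$.
\end{prop}

\begin{proof}
We proceed in three steps.

\emph{Step 1: choice of exponents.} We choose a power $Q$ of $p$ and integers $a$ and $b_1\ge b_2\ge b_3\ge b_4\ge0$ such that
\begin{itemize}
\item[(i)] $b_1+b_2+b_3+b_4=Q-1$, and this addition has no carries in base $p$;
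\item[(ii)] $2a>Q-1+b_1+b_2$;
\item[(iii)] $(N-4)a/Q\le\alpha_pN$.
\end{itemize}
If $p=2$, take $Q=8$, $(b_1,b_2,b_3,b_4)=(4,2,1,0)$ and $a=7$. If $p\equiv1\pmod4$, take $Q=p$, $b_1=\dots=b_4=(p-1)/4$ and $a=(3p+1)/4$. In both cases $a/Q=\alpha_p$.

If $p\equiv3\pmod4$, take a power $Q\ge N$ of $p$ and put
\[
b_1=b_2=\frac{p+1}4\cdot\frac Qp,\qquad b_3=b_4=\frac{Q-1}2-b_1,\qquad a=\frac{Q+1}2+b_1.
\]
In the position $Q/p$, the digits of $b_1$ and $b_3$ are $(p+1)/4$ and $(p-3)/4$. In every lower position they are $0$ and $(p-1)/2$. This gives (i). Condition (ii) is clear, and (iii) follows from $a/Q=\alpha_p+1/(2Q)$.

\emph{Step 2: the value at $z_0$.} Renumber the planes so that $z_0$ lies on $H_1,\dots,H_4$, and use $x_i=\ell_i$ for $i=1,2,3$ as affine coordinates. Then $z_0$ is the origin and $\ell_4=\gamma_1x_1+\gamma_2x_2+\gamma_3x_3$, where $\gamma_1\gamma_2\gamma_3\ne0$ by (A1). Let $f$ be the polynomial that Lemma \ref{lem:root} associates with
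\[
G=\prod_{i=1}^4\ell_i^{\,Q-1-b_i}\prod_{i=5}^N\ell_i^{\,a}.
\]
The first product is homogeneous of degree $3(Q-1)$. Hence $\deg f\le(N-4)a/Q\le\alpha_pN$. The exponent of $\ell_4$ is $b_1+b_2+b_3$, so
\[
f(z_0)^Q=\frac{(b_1+b_2+b_3)!}{b_1!\,b_2!\,b_3!}\,\gamma_1^{b_1}\gamma_2^{b_2}\gamma_3^{b_3}\prod_{i=5}^N\ell_i(z_0)^a.
\]
By (i) and Lucas' theorem, the multinomial coefficient is not divisible by $p$. Thus $f(z_0)\ne0$.

\emph{Step 3: the other quadruple points.} Let $z\in Z_4\setminus\{z_0\}$ lie on exactly $s$ of the planes $H_1,\dots,H_4$. Any three of these meet only in $z_0$, so $s\le2$. The ordering of the $b_i$ gives $b_1+b_2\ge(Q-1)/2$ and $b_1+3b_2\ge Q-1$. By (ii), the order of vanishing of $G$ at $z$ is at least
\begin{align*}
4a&>2(Q-1)+2(b_1+b_2)\ge3(Q-1)&&\text{if }s=0,\\
Q-1-b_1+3a&>\tfrac52(Q-1)+\tfrac12(b_1+3b_2)\ge3(Q-1)&&\text{if }s=1,\\
2(Q-1)-b_1-b_2+2a&>3(Q-1)&&\text{if }s=2.
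\end{align*}
In each case $G(z+y)$ has no term of degree $3(Q-1)$ in $y$. Therefore $f(z)=0$.
\end{proof}

\subsection{Upper bound on the number of planes}

\begin{theorem}\label{thm:dim3}
If $p\ne3$ and $q$ is larger than an absolute constant, then there is no $(N,3)$-arrangement with $N=\lceil(2-c_p)q\rceil$.
\end{theorem}

\begin{proof}
Suppose that there is one. Write $c=c_p$ and $\mu=2-c$, and let $E=Z_0\cup Z_2\cup Z_3$. At $X=0,1,2,3,4$ the expression
\[
1-X+2\binom X2-\frac94\binom X3
\]
takes the values $1,0,1,\frac74,0$. Its sum over $\F_q^3$ is therefore at least $|E|$. Since
\[
1-\mu+\mu^2-\tfrac38\mu^3=\tfrac32c-\tfrac54c^2+\tfrac38c^3\le\tfrac32c,
\]
Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:E3}
|E|\le\tfrac32c\,q^3+O(q^2).
\end{equation}

Put $\beta=2-2\alpha_p=\frac12(1-\frac1p)$, so that $\frac14\le\beta<\frac12$ and $c=\beta^3/9$. Let
\[
u=2q-3-\lfloor\alpha_pN\rfloor=(\beta+\alpha_pc)q+O(1).
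\]
For large $q$ we have $0<u<q<N-1$. The polynomials of degree at most $u$ form a space of dimension
\[
\binom{u+3}3\ge\left(\tfrac32c+\tfrac12\beta^2\alpha_pc\right)q^3-O(q^2).
\]
Here $\frac12\beta^2\alpha_pc>10^{-5}$ for every $p$. By \eqref{eq:E3}, this dimension exceeds $|E|$ once $q$ is larger than an absolute constant. So there is a nonzero polynomial $\Lambda$ of degree at most $u$ that vanishes on $E$.

We claim that $\Lambda(z_0)\ne0$ for some $z_0\in Z_4$. Otherwise $\Lambda$ vanishes wherever $X\ge2$, and in particular at all $q$ points of each line $H_i\cap H_j$. As $u<q$, it vanishes identically on these lines. Each plane $H_i$ contains $N-1>u$ of them, so $\Lambda$ vanishes identically on $H_i$. Then $\ell_1\cdots\ell_N$ divides $\Lambda$, which is impossible. This proves the claim.

Let $f$ be the polynomial given by Proposition \ref{prop:sep} for this point $z_0$, and put $g=f\Lambda$. Then $\deg g<2(q-1)$. Recall that $\sum_{t\in\F_q}t^e=0$ for $0\le e<q-1$. In two or more variables, a monomial of degree less than $2(q-1)$ has an exponent smaller than $q-1$. Thus $g$ sums to zero over each plane $H_i$ and over $\F_q^3$, and hence
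\[
\sum_{z\in\F_q^3}\big(X(z)-1\big)g(z)=\sum_{i=1}^N\sum_{z\in H_i}g(z)-\sum_{z\in\F_q^3}g(z)=0.
\]
On the left side, $X-1$ vanishes on $Z_1$, the factor $\Lambda$ vanishes on $E$, and the factor $f$ vanishes on $Z_4\setminus\{z_0\}$. We are left with $3f(z_0)\Lambda(z_0)=0$, which contradicts $p\ne3$.
\end{proof}

\begin{rmk}
Lemma \ref{lem:moments} alone cannot prove Theorem \ref{thm:dim3}. For $\mu=2$, its equations are satisfied when $Z_1$ and $Z_4$ have densities $2/3$ and $1/3$. The factor $3$ in the last step also reflects an actual example: the elliptic quadric in $\mathrm{PG}(3,3)$ meets every plane in one or four points, and gives a ternary $[10,4,6]$-linear code with $d=2q$.
\end{rmk}

\section{Upper bounds in characteristic three}\label{sec:4}
In this section $m=4$. When $N$ is close to $2q$, nearly every point has $X\in\{0,2,5\}$. In characteristic three, $X-2$ is then almost supported on the complement of the hyperplanes. We first show, in any characteristic, that no nonzero function of small degree is supported there.

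\subsection{Functions vanishing on the arrangement}
A \emph{$1$-form of degree at most $u$} on an affine space with coordinates $x_i$ is an expression $\omega=\sum_iA_i\,dx_i$, where the $A_i$ are polynomials of degree at most $u$. Restriction to an affine subspace means the usual pullback. Define the polynomial
\[
\langle\omega\rangle=\sum_iA_i\,(x_i^q-x_i).
\]
For every affine-linear polynomial $\ell$ we have $\langle d\ell\rangle=\ell^q-\ell$. Hence the map $\omega\mapsto\langle\omega\rangle$ does not depend on the affine coordinates, and it commutes with restriction to affine subspaces.

\begin{lemma}\label{lem:unique}
Let $0\le u<q$. A polynomial of degree at most $q+u$ that vanishes at every point of an affine space over $\F_q$ equals $\langle\omega\rangle$ for a unique $1$-form $\omega$ of degree at most $u$.
\end{lemma}

\begin{proof}
Existence follows by division by the polynomials $x_i^q-x_i$. For uniqueness, suppose that $\sum_iA_i(x_i^q-x_i)=0$ with $\deg A_i\le u$, and that not all $A_i$ are zero. The terms of highest degree give $\sum_iB_ix_i^q=0$, where the $B_i$ have degree less than $q$ and are not all zero. But $x_i$ is the only variable with exponent at least $q$ in a monomial of $B_ix_i^q$, so no cancellation is possible.
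\end{proof}

The next lemma is a version of the standard description of logarithmic $1$-forms for hyperplanes in general position (compare \cite{DK93}).

\begin{lemma}\label{lem:log}
Let $\lambda_1,\dots,\lambda_t$ be affine-linear polynomials defining planes in $\F_q^3$. Assume that any two of these planes meet in a line and that no three contain a common line. Put $\Pi=\lambda_1\cdots\lambda_t$. If a $1$-form $\eta$ of degree at most $u$ restricts to zero on each of the planes, then
\begin{equation}\label{eq:log}
\eta=\Pi\,\eta_0+\sum_{i=1}^ta_i\,\frac{\Pi}{\lambda_i}\,d\lambda_i
\end{equation}
for a $1$-form $\eta_0$ and polynomials $a_i$ such that every summand has degree at most $u$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Choose coordinates with $x_3=\lambda_t$. Since $\eta$ restricts to zero on $x_3=0$, we can write
\[
\eta=x_3\eta'+A(x_1,x_2)\,dx_3,\qquad \deg A\le u.
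\]
Fix $i<t$, and choose a constant vector $v$ with $d\lambda_i(v)=0$ and $dx_3(v)=1$. The polynomial $\eta(v)=x_3\eta'(v)+A$ vanishes identically on the plane $\lambda_i=0$. Hence $A$ vanishes identically on the line $\lambda_i=x_3=0$.

These $t-1$ lines are distinct. So $A\equiv a_t\lambda_1\cdots\lambda_{t-1}\pmod{x_3}$ for a polynomial $a_t(x_1,x_2)$, possibly zero, of degree at most $u-t+1$. It follows that
\[
\eta-a_t\lambda_1\cdots\lambda_{t-1}\,dx_3=x_3\eta''
\]
with $\eta''$ of degree at most $u-1$. The left side restricts to zero on each of the first $t-1$ planes, and $x_3$ does not vanish identically on any of them. So $\eta''$ restricts to zero on these planes, and the induction hypothesis applies to it.
\end{proof}

\begin{prop}\label{prop:vanish}
Consider an $(N,4)$-arrangement, and let $0\le u<q$ with $q+u<N$. If a polynomial $g$ of degree at most $q+u$ vanishes at every point of $H_1\cup\dots\cup H_N$, then it vanishes at every point of $\F_q^4$.
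\end{prop}

\begin{proof}
By Lemma \ref{lem:unique}, the restriction of $g$ to $H_i$ equals $\langle\omega_i\rangle$ for a $1$-form $\omega_i$ on $H_i$ of degree at most $u$. By uniqueness, $\omega_i$ and $\omega_j$ have the same restriction to $H_i\cap H_j$.

We construct a $1$-form $\omega$ on $\F_q^4$, of degree at most $u$, that restricts to $\omega_i$ on every $H_i$. Start with $\omega=0$, and suppose that the requirement already holds for all $i<s$. Then $\eta=\omega_s-\omega|_{H_s}$ restricts to zero on the planes $H_s\cap H_i$ with $i<s$. By (A1), these planes in $H_s\cong\F_q^3$ satisfy the hypotheses of Lemma \ref{lem:log}. So $\eta$ has the form \eqref{eq:log} with $t=s-1$ and $\lambda_i=\ell_i|_{H_s}$.

Extend $\eta_0$ and the $a_i$ to $\F_q^4$ by pulling them back along an affine projection onto $H_s$, and replace each $\lambda_i$ in \eqref{eq:log} by $\ell_i$. This gives a $1$-form of degree at most $u$ that restricts to $\eta$ on $H_s$ and to zero on $H_1,\dots,H_{s-1}$. Adding it to $\omega$ makes the requirement hold for all $i\le s$.

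At the end of the construction, $g-\langle\omega\rangle$ vanishes identically on all $N$ hyperplanes. Its degree is less than $N$, so it is zero. Thus $g=\langle\omega\rangle$ vanishes at every point of $\F_q^4$.
\end{proof}

\subsection{Upper bound on the number of hyperplanes}

\begin{lemma}[see \cite{NW15}]\label{lem:NW}
Let $Y\subseteq\F_q^m$ and $0\le u<q$. The functions on $Y$ given by polynomials of degree at most $u$ form a space of dimension at least $\frac{|Y|}{q^m}\binom{u+m}m$.
\end{lemma}

\begin{proof}
Fix a monomial order. The monomials that are not leading monomials of polynomials vanishing on $Y$ form a basis of the functions on $Y$. Their exponent vectors form a down-set of size $|Y|$ in $\{0,\dots,q-1\}^m$. The vectors with coordinate sum at most $u$ form another down-set, of size $\binom{u+m}m$. By the FKG inequality \cite{FKG}, the density of the intersection of two down-sets in a product of chains is at least the product of their densities.
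\end{proof}

\begin{theorem}\label{thm:dim4}
If $p=3$ and $q$ is larger than an absolute constant, then there is no $(N,4)$-arrangement with $N=\lceil(2-c_3)q\rceil$.
\end{theorem}

\begin{proof}
Suppose that there is one. Write $c=c_3=1/243$ and $\mu=2-c$, and let $E=Z_1\cup Z_3\cup Z_4$. At $X=0,1,\dots,5$ the expressions
\[
X-2\binom X2+4\binom X3-5\binom X4\qquad\text{and}\qquad1-X+\binom X2-\binom X3+\frac45\binom X4
\]
take the values $0,1,0,1,3,0$ and $1,0,0,0,-\frac15,0$, respectively. Lemma \ref{lem:moments} therefore gives
\begin{align*}
|E|&\le\left(\mu-\mu^2+\tfrac23\mu^3-\tfrac5{24}\mu^4\right)q^4+O(q^3),\\
|Z_0|&\ge\left(1-\mu+\tfrac12\mu^2-\tfrac16\mu^3+\tfrac1{30}\mu^4\right)q^4-O(q^3).
\end{align*}
The first polynomial in $\mu$ is concave, with value $0$ and derivative $-\frac53$ at $2$. Its value at $2-c$ is thus at most $\frac53c$. The second is convex, with value $\frac15$ and derivative $\frac1{15}$ at $2$. Its value at $2-c$ is thus at least $\frac15-\frac c{15}$.

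Put $u=N-q-1=(1-c)q+O(1)$. For large $q$ we have $0\le u<q$ and
\[
|E|<0.0069\,q^4,\qquad |Z_0|>0.199\,q^4,\qquad\binom{u+4}4>0.04\,q^4.
\]
Among the polynomials of degree at most $u$, those vanishing on $E$ form a subspace of codimension less than $0.0069\,q^4$. By Lemma \ref{lem:NW}, those vanishing on $Z_0$ form a subspace of codimension greater than $0.0079\,q^4$. So some polynomial $\Lambda$ of degree at most $u$ vanishes on $E$ and is nonzero at a point $z_0\in Z_0$.

The polynomial
\[
g=\Lambda\cdot\left(\sum_{i=1}^N\big(1-\ell_i^{\,q-1}\big)-2\right)
\]
has degree at most $q+u<N$ and satisfies $g(z)=\Lambda(z)(X(z)-2)$ for all $z\in\F_q^4$. It vanishes on $E$ by the choice of $\Lambda$, and on $Z_2\cup Z_5$ because $p=3$. Hence it vanishes at every point of every $H_i$. Proposition \ref{prop:vanish} now gives $g(z_0)=0$, whereas $g(z_0)=-2\Lambda(z_0)\ne0$. This is a contradiction.
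\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:amds}]
Suppose that $d\ge(2-c_p)q$, and put $N=\lceil(2-c_p)q\rceil$. For large $q$ we have $d\ge N>q+1$. If $p\ne3$, then $k\ge4$, so Lemma \ref{lem:arr} gives an $(N,3)$-arrangement. This contradicts Theorem \ref{thm:dim3}. If $p=3$, then $k\ge5$, so Lemma \ref{lem:arr} gives an $(N,4)$-arrangement. This contradicts Theorem \ref{thm:dim4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lrc}]
Theorem \ref{thm:amds} applies to the $[d+r+1,r+1,\ge d]$-linear code given by Lemma \ref{lem:lrc}. Hence $d<(2-c_p)q$. Part (i) follows from $n\le d/\lambda$, and part (ii) from $n=d+k+\lceil k/r\rceil-2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} T. L. Alderson and Z. Zhang, \emph{Projective systems and bounds on the length of codes of non-zero defect}, arXiv:2504.19325.

\bibitem{BH05} S. Ball and J. W. P. Hirschfeld, \emph{Bounds on $(n,r)$-arcs and their application to linear codes}, Finite Fields Appl. 11 (2005).

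\bibitem{dB96} M. A. de Boer, \emph{Almost MDS codes}, Des. Codes Cryptogr. 9 (1996).

\bibitem{CHWZ} B. Chen, J. Huang, H. Wu and G. Zhang, \emph{The linear MDS conjecture}, arXiv:2612.43509.

\bibitem{DL95} S. Dodunekov and I. Landjev, \emph{On near-MDS codes}, J. Geom. 54 (1995).

\bibitem{DK93} I. Dolgachev and M. Kapranov, \emph{Arrangements of hyperplanes and vector bundles on $\mathbb P^n$}, Duke Math. J. 71 (1993).

\bibitem{DH} L. Duan and D. Han, \emph{On the maximum length of MDS and NMDS algebraic geometry codes}, arXiv:2611.36997.

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, \emph{Correlation inequalities on some partially ordered sets}, Comm. Math. Phys. 22 (1971).

\bibitem{GHSY12} P. Gopalan, C. Huang, H. Simitci and S. Yekhanin, \emph{On the locality of codeword symbols}, IEEE Trans. Inf. Theory 58 (2012).

\bibitem{GXY19} V. Guruswami, C. Xing and C. Yuan, \emph{How long can optimal locally repairable codes be?}, IEEE Trans. Inf. Theory 65 (2019).

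\bibitem{HXSCFY} J. Hao, S.-T. Xia, K. W. Shum, B. Chen, F.-W. Fu and Y. Yang, \emph{Bounds and constructions of locally repairable codes: parity-check matrix approach}, IEEE Trans. Inf. Theory 66 (2020).

\bibitem{LMX19} X. Li, L. Ma and C. Xing, \emph{Optimal locally repairable codes via elliptic curves}, IEEE Trans. Inf. Theory 65 (2019).

\bibitem{LWXY} S. Liu, T. Wu, C. Xing and C. Yuan, \emph{Upper bounds on maximum lengths of Singleton-optimal locally repairable codes}, arXiv preprint, July 2022.

\bibitem{NW15} Z. Nie and A. Y. Wang, \emph{Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry}, J. Combin. Theory Ser. A 134 (2015).

\bibitem{Sch14} K. Schwede, \emph{A canonical linear system associated to adjoint divisors in characteristic $p>0$}, J. Reine Angew. Math. 696 (2014).

\bibitem{TB14} I. Tamo and A. Barg, \emph{A family of optimal locally recoverable codes}, IEEE Trans. Inf. Theory 60 (2014).

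\end{thebibliography}

\end{document}
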